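\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\vol}{vol}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{sproof}{\begin{proof}[Sketch of proof]}{\end{proof}}

\title{Minimax Regret of Online Quantum State Learning\\ with Logarithmic Loss at All Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
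\maketitle

\begin{abstract}
We determine the minimax regret of online learning of quantum states with the logarithmic loss $-\log\Tr(A\rho)$, the matrix version of Cover's online portfolio selection, for every dimension $d$ and horizon $T$. Its order $d^2\log T$ was recently identified for $T\ge d^{3+\delta}$, but the known bounds do not match at shorter horizons. We show that there are two regimes. For $T\le d^3$, the minimax regret is of order $2T\log(1+\sqrt{d/T})$, and it is asymptotically equal to this quantity when $T/d^3\to0$. In particular, it is $(2+o(1))\sqrt{dT}$ for $d\ll T\ll d^3$. For $T\ge d^3$, it equals $\frac{d^2-1}{2}\log(T/d^3)+O(d^2)$, uniformly in $d$ and $T$. The first regime is attained by a closed-form strategy that inverts one matrix per round, and the second by aggregating learners regularized with the quantum Hellinger distance. We also prove that, in contrast with the classical problem, no Bayesian mixture attains the optimal order, whatever its prior.
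\end{abstract}

\section{Introduction}

A basic task in online learning is to predict a sequence almost as well as the best fixed model chosen in hindsight. The logarithmic loss is the natural criterion in many instances of this task. For example, in portfolio selection \citep{cover1991}, an investor splits her wealth among $d$ assets at each round, and her cumulative loss is minus the logarithm of her final wealth. In quantum state tomography, the model is a $d\times d$ density matrix $\rho$, a measurement outcome is a positive semi-definite matrix $A$, and the negative log-likelihood is $-\log\Tr(A\rho)$. Sequential prediction with this loss is known as online learning of quantum states with the logarithmic loss \citep{lin2020,zimmert2022}. Portfolio selection is the case where all matrices are diagonal.

The diagonal case is well understood. Its minimax regret over $T$ rounds coincides with that of compressing a sequence on $d$ letters \citep{ordentlich1998}. For $T\ge d$ it is of order $d\log(eT/d)$ \citep{szpankowski2012}, and a Bayesian mixture attains this order \citep{cover1996}. For general matrices, two kinds of upper bounds are available. First-order methods achieve $\sqrt{dT}$ up to logarithmic factors \citep{lin2020,tsai2023}, while exponential weights and the volumetric barrier method of \citet{tseng2023} achieve $O(d^2\log(d+T))$.

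Lower bounds specific to the matrix problem are recent \citep{li2026,senge2026}. \citet[Section 10.30.21]{senge2026} reports the bound $\frac{d^2-1}{2}\log T-c_d$ with an explicit $c_d$, which is at least $\frac{d^2-1}{2}\log(T/(2.47d^3))$ for $d\le10^5$. This identifies the order $d^2\log T$ once $T$ exceeds a power of $d^3$ larger than one. However, that bound is vacuous for $T\le d^3$, and it does not match the upper bounds just above this value. Since $d$ is exponential in the number of qubits, the remaining range is substantial: with twenty qubits, $d^3$ exceeds $10^{18}$.

We settle the problem for all $d$ and $T$. We obtain the minimax regret up to an absolute constant factor everywhere, and with its exact leading constant whenever $T/d^3$ tends to zero or to infinity. Below $d^3$, the answer is given by the right edge of the Marchenko--Pastur law. Above $d^3$, it is $\frac12\log(T/d^3)+O(1)$ per real parameter. Our upper bounds remove unbounded factors from the previous ones. This requires leaving Cover's method, because we show that every Bayesian mixture loses a factor of order at least $\sqrt{\log(T/d)}$ for $d\le T\le d^3$.

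Section~\ref{sec:setting} describes the problem and states the main theorem. Sections~\ref{sec:short} and~\ref{sec:long} treat short and long horizons respectively, and Section~\ref{sec:related} relates our methods to earlier ones. Complete proofs are in the appendices.

\section{Online learning of quantum states with logarithmic loss}\label{sec:setting}

We fix our notation and define the game, and then state the main result.

\paragraph{Notations.} We write $\preccurlyeq$ for the semi-definite order on Hermitian matrices, and $\|\cdot\|_F$, $\|\cdot\|_{\op}$ for the Frobenius and operator norms. The set of density matrices is $\cD_d=\{\rho\in\C^{d\times d}:\rho\succcurlyeq0,\ \Tr\rho=1\}$, with $d\ge2$ throughout. A standard complex Gaussian vector or matrix has independent circularly symmetric Gaussian entries with $\E|g|^2=1$. Logarithms are natural. The letter $c$ denotes a positive absolute constant whose value may change between occurrences.

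\paragraph{The game.} At each round $t=1,\dots,T$, the learner chooses $\rho_t\in\cD_d$ as a function of $d$, $T$ and the past outcomes. A nonzero outcome $A_t\succcurlyeq0$ is then revealed, and the learner pays $-\log\Tr(A_t\rho_t)$. The regret against $\rho\in\cD_d$ and the minimax regret are
\[
\Reg_T(\rho)=\sum_{t=1}^T\log\frac{\Tr(A_t\rho)}{\Tr(A_t\rho_t)},\qquad
R(d,T)=\inf_{\text{strategies}}\ \sup_{A_1,\dots,A_T}\ \sup_{\rho\in\cD_d}\Reg_T(\rho).
\]
The outcome $I$ contributes nothing to the regret, so $R(d,T)$ is nonnegative and nondecreasing in $T$.

The regret is also unchanged when an outcome is multiplied by a positive number. Our strategies use this freedom. They compute a matrix $\sigma_t\succ0$, predict $\rho_t=\sigma_t/\Tr\sigma_t$, and rescale the outcome to $G_t=A_t/\Tr(A_t\sigma_t)$. We then have
\begin{equation}\label{eq:identity}
\Tr(G_t\sigma_t)=1\qquad\text{and}\qquad\Reg_T(\rho)=\sum_{t=1}^T\log\Tr(G_t\rho)+\sum_{t=1}^T\log\Tr\sigma_t .
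\end{equation}

\paragraph{Minimax regret at all horizons.} Define
\[
U(d,T)=2T\log\Big(1+\sqrt{d/T}\Big).
\]
Since $\frac{x}{1+x}\le\log(1+x)\le x$, we have
\begin{equation}\label{eq:Ubounds}
\frac{2T\sqrt d}{\sqrt T+\sqrt d}\le U(d,T)\le2\sqrt{dT},
\end{equation}
and in particular $U(d,T)\ge\sqrt{dT}$ for $T\ge d$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that the following holds for all $d\ge2$ and $T\ge1$.
\begin{enumerate}
\item[(i)] If $T\le d^3$, then with $\varepsilon=\max\{d^{-1/5},(T/d^3)^{1/6}\}$,
\[
\max\{c,\,1-35\varepsilon\}\;U(d,T)\le R(d,T)\le U(d,T).
\]
\item[(ii)] If $T\ge d^3$, then $R(d,T)\ge cd^2$ and
\[
-5d^2\le R(d,T)-\frac{d^2-1}{2}\log\frac{T}{d^3}\le13d^2 .
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} is assembled in Appendix~\ref{app:main} from the propositions of the next two sections. It shows that $R(d,T)$ is of order $T\log(ed/T)$ for $T\le d$, of order $\sqrt{dT}$ for $d\le T\le d^3$, and of order $d^2\log(eT/d^3)$ for $T\ge d^3$. Since $T/d^3\to0$ forces $d\to\infty$, it also gives, along any sequence of pairs $(d,T)$,
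\[
R(d,T)\sim2T\log\Big(1+\sqrt{d/T}\Big)\ \text{ if }\ \frac{T}{d^3}\to0,
\qquad
R(d,T)\sim\frac{d^2-1}{2}\log\frac{T}{d^3}\ \text{ if }\ \frac{T}{d^3}\to\infty .
\]

\begin{remark}
All our lower bounds use random sequences of outcomes drawn before the game starts. They therefore also hold for the expected regret of randomized learners against oblivious adversaries.
\end{remark}

\section{Short horizons and the Marchenko--Pastur edge}\label{sec:short}

We first give a strategy with regret at most $U(d,T)$ and show that it is asymptotically optimal for $T\ll d^3$. We then prove that Bayesian mixtures cannot match it.

\paragraph{A closed-form strategy.} Let $u_t=\sqrt{dT}+t$ and $S_0=0$. At round $t$, compute
\begin{equation}\label{eq:barrier}
Z_t=(u_tI-S_{t-1})^{-1},\qquad\sigma_t=\frac{Z_t^2}{\Tr Z_t^2}+Z_t,\qquad\rho_t=\frac{\sigma_t}{\Tr\sigma_t}.
\end{equation}
After observing $A_t$, set $G_t=A_t/\Tr(A_t\sigma_t)$ and $S_t=S_{t-1}+G_t$.

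\begin{proposition}\label{prop:barrier}
For all $d$ and $T$, the strategy \eqref{eq:barrier} is well defined, and $\Reg_T(\rho)\le U(d,T)$ for every sequence of outcomes and every $\rho\in\cD_d$.
\end{proposition}

The matrix $\sigma_t$ comes from the barrier method of \citet{batson2012}, where it decides how much of a matrix can be added to a sum without increasing a resolvent potential. Here it is used as a prediction, and the rescaling in \eqref{eq:identity} gives every outcome an admissible weight. The details are in Appendix~\ref{app:barrier}.

\begin{sproof}
The relation $\Tr(G_t\sigma_t)=1$ implies that $\Tr(u_tI-S_t)^{-1}$ does not increase from its initial value $\sqrt{d/T}$. Hence $\Tr\sigma_t\le1+\sqrt{d/T}$ and $S_T\prec(T+\sqrt{dT})I$. Each of the two sums in \eqref{eq:identity} is then at most $T\log(1+\sqrt{d/T})$.
\end{sproof}

\begin{remark}
A round of \eqref{eq:barrier} takes $O(d^3)$ arithmetic operations, and $O(d)$ when the outcomes are diagonal. For portfolio selection, we thus get regret $2\sqrt{dT}$ in linear time per round, which removes the factor $\sqrt{\log d}$ from the guarantee of Soft-Bayes \citep{orseau2017}.
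\end{remark}

\paragraph{Optimality.} We can write $U(d,T)=T\log(1+\sqrt{d/T})^2$, where the argument of the logarithm is the right edge $(1+\sqrt{d/T})^2$ of the law of \citet{marchenko1967}. The next result shows that independent uniformly distributed rank-one outcomes force nearly this much regret.

\begin{proposition}\label{prop:wishart}
Let $m=\min\{d,T\}$, and let $k,\ell\ge1$ be integers such that $\theta:=\frac2\ell+\frac{8k\ell}{m}\le2$. Then
\[
R(d,T)\ge\Big(1-\theta-\frac{1+\sqrt{T/d}}{2k}\Big)\,U(d,T).
\]
\end{proposition}

The integer $k$ is the rank of the comparator. For $T\ge d$, the two error terms can be made small when $\sqrt{T/d}\ll k\ll d$. Such a choice exists exactly when $T\ll d^3$, which explains the location of the transition. We prove Proposition~\ref{prop:wishart} in Appendix~\ref{app:wishart}.

\begin{sproof}
Take $A_t$ proportional to $g_tg_t^*$, with $g_t$ standard Gaussian. As comparator, use the top $k$ eigenvectors of $\sum_tg_tg_t^*$, weighted by the inverses of their eigenvalues. Then $g_t^*\rho g_t$ is the harmonic mean of these eigenvalues, times $1/k$, times a diagonal entry of a uniformly distributed rank-$k$ projector. The fluctuations of this entry cost at most $1/k$ per round. The bidiagonal model of the Wishart matrix shows that the harmonic mean is close to $(\sqrt T+\sqrt d)^2$.
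\end{sproof}

\paragraph{Suboptimality of Bayesian mixtures.} Let $\Lambda_t(\rho)=\prod_{s\le t}\Tr(A_s\rho)$. The Bayesian mixture with prior $\pi$ on $\cD_d$ predicts $\rho_t=\int\rho\,\Lambda_{t-1}\,d\pi/\int\Lambda_{t-1}\,d\pi$, and its cumulative loss is $-\log\int\Lambda_T\,d\pi$. It is the matrix analogue of Cover's universal portfolio.

\begin{proposition}\label{prop:bayes}
Let $d\le T\le d^3$. For every prior $\pi$, possibly depending on $d$ and $T$, the worst-case regret of the Bayesian mixture is at least $c\sqrt{dT\log(eT/d)}$, where $c>0$ is an absolute constant.
\end{proposition}

At $T=d^3$, every mixture thus has regret at least $cd^2\sqrt{\log d}$, whereas \eqref{eq:barrier} has regret at most $2d^2$. Appendix~\ref{app:bayes} contains the proof.

\begin{sproof}
Half of the outcomes are uniformly distributed rank-one matrices, which penalize states of low rank. The other half all equal one random projector of rank about $d/2$, which penalizes states with mass outside its range. A fixed state of high rank is very unlikely to be nearly supported on this range. Hence, on average over the projector, no prior has enough mass on states that escape both penalties.
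\end{sproof}

\section{Long horizons and Hellinger regularization}\label{sec:long}

For $T\ge d^3$, we replace the bound $2\sqrt{dT}$ by a local one, which improves when the comparator is close to a given anchor. We then aggregate over a net of anchors.

\paragraph{A local strategy.} Fix an anchor $M\succ0$ and a parameter $\gamma>0$. Let
\[
\Psi(\rho)=\|\rho^{1/2}-M\|_F^2,\qquad\cK_M=\{\rho\in\cD_d:\Tr(M^{-2}\rho)\le4d\}.
\]
The function $\Psi$ is the squared quantum Hellinger distance to $M^2$. At round $t$, choose
\begin{equation}\label{eq:local}
\omega_t\in\operatorname*{arg\,max}_{\rho\in\cK_M}\Big\{\sum_{s<t}\Tr(G_s\rho)-\gamma\Psi(\rho)\Big\},\qquad
\sigma_t=\omega_t+\frac2\gamma X_t^{-1},
\end{equation}
where $X_t$ solves the Lyapunov equation $\omega_t^{1/2}X_t+X_t\omega_t^{1/2}=2M$. As before, $\rho_t=\sigma_t/\Tr\sigma_t$ and $G_t=A_t/\Tr(A_t\sigma_t)$.

\begin{proposition}\label{prop:local}
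Assume that $\cK_M$ contains a positive definite matrix. Then the strategy \eqref{eq:local} is well defined, and for every sequence of outcomes and every $\rho\in\cK_M$,
\[
\Reg_T(\rho)\le\gamma\|\rho^{1/2}-M\|_F^2+\frac{4dT}{\gamma}.
\]
\end{proposition}

This bound does not deteriorate when $\rho$ is singular or when $M$ has small eigenvalues. This is what allows us to use a single resolution over all of $\cD_d$, including its boundary, without losing logarithmic factors. The argument is given in full in Appendix~\ref{app:local}.

\begin{sproof}
The Bregman divergence of $\Psi$ from $\omega_t$ to $\rho$ is exactly $\Tr(X_t(\rho^{1/2}-\omega_t^{1/2})^2)$. It follows that the maximum in \eqref{eq:local} grows in one round by at most $\Tr(G_t\omega_t)+\frac2\gamma\Tr(G_tX_t^{-1})$, which equals one by the choice of $\sigma_t$. The first sum in \eqref{eq:identity} is therefore at most $\gamma\Psi(\rho)$. The constraint defining $\cK_M$ gives $\Tr X_t^{-1}\le2d$, which controls the second sum.
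\end{sproof}

\paragraph{Aggregation and matching lower bound.} Running one local strategy per anchor gives the upper bound in the following result.

\begin{proposition}\label{prop:long}
For $T\ge d^3$,
\[
\frac{d^2-1}{2}\log\frac T{d^3}-5d^2\le R(d,T)\le\frac{d^2-1}{2}\log\frac T{d^3}+13d^2.
\]
\end{proposition}

Our contribution in Proposition~\ref{prop:long} is the upper bound. A lower bound of this form, with a better numerical constant, appears in \citet{senge2026}. We prove both in Appendix~\ref{app:long} to keep the paper self-contained.

\begin{sproof}
The square roots of density matrices can be covered by $e^{5d^2}r^{-(d^2-1)}$ operator-norm balls of radius $r/\sqrt d$. On each ball, Proposition~\ref{prop:local} gives regret $8r\sqrt{dT}$. Aggregation adds the logarithm of the number of balls, and we take $r=\sqrt{d^3/T}$. For the lower bound, the regret dominates the mutual information between a random state and its measurement outcomes.
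\end{sproof}

\section{Related work}\label{sec:related}

\paragraph{Learning density matrices.} \citet{aaronson2018} study online learning of quantum states with Lipschitz losses, where the regret depends only logarithmically on $d$. For the logarithmic loss, \citet{lin2020} extend Soft-Bayes to matrices and obtain regret $O(\sqrt{dT\log d})$. Later work focuses on the trade-off between regret and running time \citep{zimmert2022,tsai2023,tseng2023}. The loss $-\Tr(A\log\rho)$ of \citet{koolen2011} is a different extension of the classical one, and our results do not concern it. The scale $d^3$ is familiar from tomography, where it is the number of copies needed to learn a state to constant accuracy with unentangled measurements \citep{haah2017,chen2023}. The estimator in our long-horizon lower bound is the usual linear inversion estimator \citep{guta2020}.

\paragraph{Barriers and square-root regularizers.} The potential argument in Proposition~\ref{prop:barrier} is the upper barrier lemma of \citet{batson2012}, extended to matrices of arbitrary rank by \citet{decarli2016}. Batson et al.\ already note the link between their method and the edges of the Wishart spectrum, and \citet{cohen2016} use barriers for online row sampling. \citet{allenzhu2015} interpret the barrier method as regret minimization with the regularizer $-\Tr\rho^{1/2}$, whose diagonal version removes a logarithmic factor for adversarial bandits \citep{audibert2009}. Our regularizer $\Psi$ reduces to theirs when the anchor is a multiple of the identity. Combining exponential weights over a net with gradient methods inside its cells is an idea used by \citet{gaillard2015} for nonparametric regression.

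\section{Conclusion}

We determined the minimax regret of online learning of quantum states with the logarithmic loss, up to an absolute constant factor, for all dimensions and horizons. We also obtained its exact leading constant on both sides of the transition at $T=d^3$. Below the transition, a closed-form strategy is asymptotically minimax, and for $T\gg d$ it outperforms every Bayesian mixture by an unbounded factor.

Some questions remain. When $T/d^3$ converges to a positive number, we obtain the order $d^2$ but not the limiting constant. Our strategies assume that the horizon is known. Finally, the long-horizon strategy runs a number of learners that is exponential in $d^2$, and we do not know whether regret $O(d^2\log(eT/d^3))$ is attainable in polynomial time for all $T\ge d^3$.

\appendix

\section{Additional Background}

\subsection{Gaussian vectors and matrices}\label{app:gauss}

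We use the following standard facts. Here $\mathrm{Gamma}(p)$ has shape $p$ and scale one.
\begin{enumerate}
\item[(G1)] If $\xi\sim\mathrm{Gamma}(p)$, then $\log p-\frac1p\le\E\log\xi\le\log p$. If $p>1$, then $\E\xi^{-1}=\frac1{p-1}$.
\item[(G2)] If $g$ is standard complex Gaussian in $\C^n$, then $\|g\|^2\sim\mathrm{Gamma}(n)$ is independent of $x=g/\|g\|$, which is uniform on the unit sphere. For an orthogonal projector $\Pi$ of rank $k\ge1$, we have $x^*\Pi x=\|\Pi g\|^2/\|g\|^2$, so (G1) gives
\[
\E\log(x^*\Pi x)\ge\log\frac kn-\frac1k .
\]
The same bound holds if $x$ is a fixed unit vector and the law of $\Pi$ is unitarily invariant.
\item[(G3)] For $m\le n$, the singular values of an $m\times n$ standard complex Gaussian matrix have the same joint law as those of the $m\times m$ lower bidiagonal matrix $Y$ with independent nonnegative entries $Y_{ii}=a_i$ and $Y_{i+1,i}=b_i$, where $a_i^2\sim\mathrm{Gamma}(n-i+1)$ and $b_i^2\sim\mathrm{Gamma}(m-i)$ \citep{dumitriu2002}.
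\item[(G4)] There is an absolute constant $C_0$ such that a $d\times q$ standard complex Gaussian matrix $\Gamma$ with $q\le d$ satisfies $\|\Gamma\|_{\op}^2\le C_0d$ with probability at least $\frac12$ \citep[Section 4.4]{vershynin2018}.
\end{enumerate}

\subsection{Lyapunov equations}

\begin{lemma}\label{lem:lyap}
Let $B,M\succ0$. The equation $BX+XB=2M$ has a unique solution. This solution is positive definite and satisfies $\Tr X^{-1}\le\Tr(M^{-1}B)$.
\end{lemma}
\begin{proof}
In an eigenbasis of $B$, the map $X\mapsto BX+XB$ multiplies each entry by a positive number. It is thus invertible, and the solution is $X=2\int_0^\infty e^{-sB}Me^{-sB}ds\succ0$. The equation is symmetric in $B$ and $X$, so we also have $B=2\int_0^\infty e^{-sX}Me^{-sX}ds$. Using $\|Q\|_F^2\ge|\Tr Q^2|$, we obtain
\[
\Tr(M^{-1}B)=2\int_0^\infty\|M^{-1/2}e^{-sX}M^{1/2}\|_F^2\,ds\ge2\int_0^\infty\Tr e^{-2sX}\,ds=\Tr X^{-1}.\qedhere
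\]
\end{proof}

\subsection{Volume of operator-norm balls}

\begin{lemma}\label{lem:volume}
Let $V$ be a real subspace of dimension $D\ge1$ of the $d\times d$ Hermitian matrices, with the Lebesgue measure induced by $\|\cdot\|_F$. Then $\vol\{H\in V:\|H\|_{\op}\le1\}\ge(8\sqrt d)^{-D}$.
\end{lemma}
\begin{proof}
Let $H$ be a standard Gaussian element of $V$. For a unit vector $x$, the variable $x^*Hx=\Tr(Hxx^*)$ is a centered real Gaussian with variance at most one. The unit sphere of $\C^d$ has a $\frac14$-net with at most $9^{2d}$ points, and $\|H\|_{\op}$ is at most twice the maximum of $|x^*Hx|$ over this net. Hence
\[
\mathbb P\big(\|H\|_{\op}>8\sqrt d\big)\le2\cdot9^{2d}e^{-8d}\le\tfrac12 .
\]
The density of $H$ is at most $(2\pi)^{-D/2}\le\frac12$. The operator-norm ball of radius $8\sqrt d$ therefore has volume at least one, and the claim follows by scaling.
\end{proof}

\section{Proofs}

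\subsection{Proof of Proposition~\ref{prop:barrier}}\label{app:barrier}

We show by induction that, for $0\le t\le T$,
\begin{equation}\label{eq:invariant}
u_tI-S_t\succ0\qquad\text{and}\qquad\Phi_t:=\Tr(u_tI-S_t)^{-1}\le\sqrt{d/T}.
\end{equation}
This holds at $t=0$, since $\Phi_0=d/\sqrt{dT}$. Assume it holds at $t-1$. As $u_t=u_{t-1}+1$, the matrix $Z_t$ is well defined with eigenvalues $z_i\in(0,1)$, and
\begin{equation}\label{eq:shift}
\Phi_{t-1}=\sum_{i=1}^d\frac{z_i}{1-z_i}\ge\Tr Z_t+\Tr Z_t^2 .
\end{equation}
In particular $\sigma_t\succ0$, so $G_t$ is well defined and nonzero. Let $Q=Z_t^{1/2}G_tZ_t^{1/2}\succcurlyeq0$ and $q=\Tr Q$. The relation $\Tr(G_t\sigma_t)=1$ reads
\[
1-q=\frac{\Tr(G_tZ_t^2)}{\Tr Z_t^2}>0 .
\]
Thus $Q\preccurlyeq qI\prec I$, and $u_tI-S_t=Z_t^{-1/2}(I-Q)Z_t^{-1/2}\succ0$. Moreover $(I-Q)^{-1}\preccurlyeq I+Q/(1-q)$, which gives
\[
\Phi_t=\Tr\big(Z_t(I-Q)^{-1}\big)\le\Tr Z_t+\frac{\Tr(G_tZ_t^2)}{1-q}=\Tr Z_t+\Tr Z_t^2\le\Phi_{t-1}.
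\]
This proves \eqref{eq:invariant}.

By \eqref{eq:invariant} and \eqref{eq:shift}, $\Tr\sigma_t=1+\Tr Z_t\le1+\sqrt{d/T}$. By concavity of the logarithm and $S_T\prec u_TI$, every $\rho\in\cD_d$ satisfies
\[
\sum_{t=1}^T\log\Tr(G_t\rho)\le T\log\frac{\Tr(S_T\rho)}{T}\le T\log\Big(1+\sqrt{d/T}\Big).
\]
We conclude by substituting both bounds in \eqref{eq:identity}. \qed

\subsection{Proof of Proposition~\ref{prop:wishart}}\label{app:wishart}

Let $\Gamma$ be a $d\times T$ standard complex Gaussian matrix with columns $g_1,\dots,g_T$. Denote by $\lambda_1>\dots>\lambda_m>0$ the nonzero eigenvalues of $\Gamma\Gamma^*$, which are almost surely distinct. We set $n=\max\{d,T\}$ and $\lambda_+=(\sqrt T+\sqrt d)^2$.

\subsubsection{Intermediate result: harmonic mean of the top eigenvalues}

\begin{lemma}\label{lem:harmonic}
Under the assumptions of Proposition~\ref{prop:wishart},
\[
\E\sum_{j=1}^k\frac1{\lambda_j}\le\frac{k}{\lambda_+-\theta\sqrt{dT}} .
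\]
\end{lemma}
\begin{proof}
The denominator is positive because $\theta\le2$ and $\lambda_+\ge4\sqrt{dT}$. By (G3), we may assume that the $\lambda_j$ are the eigenvalues of $Y^*Y$. Let $L=k(\ell+1)$. The condition $\theta\le2$ gives $L\le2k\ell\le m/2$.

For $1\le j\le k$, let $J_j=\{(j-1)(\ell+1)+1,\dots,(j-1)(\ell+1)+\ell\}$ and $f_j=\ell^{-1/2}\mathbf 1_{J_j}$. Consecutive blocks are separated by one index, so the vectors $Yf_j$ have disjoint supports. The compression of $Y^*Y$ to the span of the orthonormal vectors $f_j$ is therefore diagonal, with entries
\begin{equation}\label{eq:mu}
\mu_j=\|Yf_j\|^2=\frac1\ell\sum_{i\in J_j}(a_i^2+b_i^2)+\frac2\ell\sum_{i:\ i,i+1\in J_j}b_ia_{i+1}.
\end{equation}
Cauchy interlacing gives $\sum_{j\le k}\lambda_j^{-1}\le\sum_{j\le k}\mu_j^{-1}$.

For positive random variables $\xi_\alpha$ and nonnegative weights $w_\alpha$ summing to one, the Cauchy--Schwarz inequality gives $(\sum_\alpha\xi_\alpha)^{-1}\le\sum_\alpha w_\alpha^2/\xi_\alpha$. Taking expectations with $w_\alpha$ proportional to $1/\E\xi_\alpha^{-1}$, we get
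\begin{equation}\label{eq:superadd}
\frac{1}{\E(\sum_\alpha\xi_\alpha)^{-1}}\ge\sum_\alpha\frac1{\E\xi_\alpha^{-1}} .
\end{equation}
All indices in \eqref{eq:mu} are at most $L-1$. By (G1), $\E a_i^{-2}\le1/(n-L)$ and $\E b_i^{-2}\le1/(m-L)$, and hence $\E(b_ia_{i+1})^{-1}\le((n-L)(m-L))^{-1/2}$. We apply \eqref{eq:superadd} to \eqref{eq:mu}, and use $\sqrt{(n-L)(m-L)}\ge\sqrt{nm}\,(1-L/m)$ and $m\le\sqrt{nm}$:
\begin{align*}
\frac1{\E\mu_j^{-1}}&\ge n+m-2L+2\Big(1-\frac1\ell\Big)\sqrt{(n-L)(m-L)}\\
&\ge\lambda_+-\sqrt{nm}\,\Big(\frac2\ell+\frac{4L}{m}\Big)\ge\lambda_+-\theta\sqrt{dT}.
\end{align*}
Summing the resulting bounds on $\E\mu_j^{-1}$ proves the lemma.
\end{proof}

\subsubsection{Final proof of Proposition~\ref{prop:wishart}}

Let $x_t=g_t/\|g_t\|$ and $A_t=d\,x_tx_t^*$. Since $\E A_t=I$ and $A_t$ is independent of $\rho_t$, Jensen's inequality gives, for every strategy,
\begin{equation}\label{eq:nogain}
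\E\log\Tr(A_t\rho_t)\le0 .
\end{equation}
We also have $\E\log(d/\|g_t\|^2)\ge0$ by (G1). Therefore, for any $\rho\in\cD_d$ chosen as a function of $\Gamma$,
\[
R(d,T)\ge\E\sum_{t=1}^T\log(g_t^*\rho g_t).
\]
Write the singular value decomposition $\Gamma=\sum_j\sqrt{\lambda_j}\,y_jv_j^*$, and let
\[
\tau=\sum_{j=1}^k\lambda_j^{-1},\qquad\rho=\frac1\tau\sum_{j=1}^k\lambda_j^{-1}y_jy_j^*,\qquad\Pi=\sum_{j=1}^kv_jv_j^* .
\]
Then $\rho\in\cD_d$ and $\Gamma^*\rho\Gamma=\Pi/\tau$, so that $g_t^*\rho g_t=\Pi_{tt}/\tau$. The law of $\Gamma$ is invariant under right multiplication by unitary matrices, so the law of the rank-$k$ projector $\Pi$ on $\C^T$ is unitarily invariant. By (G2), Jensen's inequality and Lemma~\ref{lem:harmonic},
\[
\E\log(g_t^*\rho g_t)\ge\log\frac kT-\frac1k-\log\E\tau\ge\log\frac{\lambda_+-\theta\sqrt{dT}}{T}-\frac1k .
\]
We have $T\log(\lambda_+/T)=U(d,T)$ and $\theta\sqrt{dT}/\lambda_+\le\frac12$. Since $\log(1-x)\ge-2x$ on $[0,\frac12]$,
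\[
R(d,T)\ge U(d,T)-\theta\,\frac{2T\sqrt{dT}}{\lambda_+}-\frac Tk .
\]
The lower bound in \eqref{eq:Ubounds} gives both $2T\sqrt{dT}/\lambda_+\le U(d,T)$ and $T\le\frac12(1+\sqrt{d^{-1}T})\,U(d,T)$, which proves the proposition. \qed

\subsection{Proof of Proposition~\ref{prop:local}}\label{app:local}

Let $F_t(\rho)=\sum_{s\le t}\Tr(G_s\rho)-\gamma\Psi(\rho)$. This function is continuous on the compact convex set $\cK_M$, and $\omega_t$ maximizes $F_{t-1}$ there.

\paragraph{The strategy is well defined.} Suppose that $\omega_tv=0$ for a unit vector $v$. Let $\bar\rho\in\cK_M$ be positive definite, and set $\omega^{(s)}=(1-s)\omega_t+s\bar\rho$ for $s\in(0,1)$. The square root is operator monotone, so $(\omega^{(s)})^{1/2}-\sqrt{1-s}\,\omega_t^{1/2}$ is positive semi-definite. Its trace is thus at least its quadratic form at $v$, which is at least $\sqrt{s\lambda_{\min}(\bar\rho)}$. Hence
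\[
\Tr\big(M(\omega^{(s)})^{1/2}\big)\ge\sqrt{1-s}\,\Tr(M\omega_t^{1/2})+\lambda_{\min}(M)\sqrt{s\lambda_{\min}(\bar\rho)} .
\]
On $\cD_d$ we have $\Psi(\rho)=1+\Tr M^2-2\Tr(M\rho^{1/2})$. So $F_{t-1}(\omega^{(s)})-F_{t-1}(\omega_t)$ is at least a positive multiple of $\sqrt s$, minus $O(s)$. For small $s$, this contradicts maximality. Thus $\omega_t\succ0$, and Lemma~\ref{lem:lyap} gives $X_t\succ0$ and $\sigma_t\succ0$.

\paragraph{Exact expansion of the regularizer.} Fix $t$ and write $\omega=\omega_t$, $B=\omega^{1/2}$, $X=X_t$ and $G=G_t$. For $\rho\in\cK_M$, let $\Delta=\rho^{1/2}-B$, so that $\rho-\omega=B\Delta+\Delta B+\Delta^2$. The equation $BX+XB=2M$ gives $\Tr(X(\rho-\omega))=2\Tr(M\Delta)+\Tr(X\Delta^2)$. Therefore
\[
\Psi(\rho)-\Psi(\omega)=-2\Tr(M\Delta)=-\Tr(X(\rho-\omega))+\Tr(X\Delta^2),
\]
and, with $H=\sum_{s<t}G_s+\gamma X$,
\begin{equation}\label{eq:expansion}
F_{t-1}(\rho)-F_{t-1}(\omega)=\Tr(H(\rho-\omega))-\gamma\Tr(X\Delta^2).
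\end{equation}
Apply \eqref{eq:expansion} at the point $\omega+s(\rho-\omega)\in\cK_M$ and let $s\downarrow0$. The last term is $O(s^2)$, since the square root is smooth near $\omega\succ0$. Maximality of $\omega$ then gives $\Tr(H(\rho-\omega))\le0$. Returning to \eqref{eq:expansion},
\begin{equation}\label{eq:growth}
F_{t-1}(\rho)\le F_{t-1}(\omega)-\gamma\Tr(X\Delta^2).
\end{equation}

\paragraph{One round.} The relation $\Tr(G\sigma_t)=1$ reads
\begin{equation}\label{eq:budget}
\Tr(G\omega)+\frac2\gamma\Tr(GX^{-1})=1 .
\end{equation}
Both terms are nonnegative. In particular, $\|X^{-1/2}GX^{-1/2}\|_{\op}\le\Tr(GX^{-1})\le\gamma/2$, that is, $G\preccurlyeq\frac\gamma2X$. Hence
\begin{equation}\label{eq:quad}
\Tr(G\Delta^2)\le\frac\gamma2\Tr(X\Delta^2).
\end{equation}
Next, since $\Tr(G\omega)\le1$,
\[
\|X^{-1/2}GB\|_F^2\le\|X^{-1/2}G^{1/2}\|_F^2\,\|G^{1/2}B\|_F^2=\Tr(GX^{-1})\Tr(G\omega)\le\Tr(GX^{-1}).
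\]
Writing $\Tr(GB\Delta)=\Tr\big((X^{-1/2}GB)(\Delta X^{1/2})\big)$, we deduce from the Cauchy--Schwarz and Young inequalities that
\begin{equation}\label{eq:cross}
2|\Tr(GB\Delta)|\le\frac2\gamma\Tr(GX^{-1})+\frac\gamma2\Tr(X\Delta^2).
\end{equation}
By \eqref{eq:budget}, \eqref{eq:quad} and \eqref{eq:cross},
\[
\Tr(G\rho)=\Tr(G\omega)+2\operatorname{Re}\Tr(GB\Delta)+\Tr(G\Delta^2)\le1+\gamma\Tr(X\Delta^2).
\]
Adding \eqref{eq:growth} gives $F_t(\rho)\le F_{t-1}(\omega_t)+1$ for every $\rho\in\cK_M$.

\paragraph{Summing over rounds.} Since $F_0\le0$, induction yields $F_T\le T$ on $\cK_M$. Using $\log x\le x-1$, we obtain for $\rho\in\cK_M$
\[
\sum_{t=1}^T\log\Tr(G_t\rho)\le\sum_{t=1}^T\Tr(G_t\rho)-T\le\gamma\Psi(\rho).
\]
By Lemma~\ref{lem:lyap} and the definition of $\cK_M$,
\[
\Tr X_t^{-1}\le\Tr(M^{-1}\omega_t^{1/2})\le\sqrt d\,\|M^{-1}\omega_t^{1/2}\|_F=\sqrt{d\,\Tr(M^{-2}\omega_t)}\le2d .
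\]
Thus $\log\Tr\sigma_t\le4d/\gamma$, and the result follows from \eqref{eq:identity}. \qed

\subsection{Proof of Proposition~\ref{prop:long}}\label{app:long}

\subsubsection{Intermediate result: covering the square roots of density matrices}

\begin{lemma}\label{lem:net}
Let $0<r\le1$ and $\mathcal S=\{\rho^{1/2}:\rho\in\cD_d\}$. There is a set $\cN\subset\mathcal S$ with
\[
\log|\cN|\le(d^2-1)\log(1/r)+5d^2
\]
such that every element of $\mathcal S$ is within operator-norm distance $r/\sqrt d$ of $\cN$.
\end{lemma}
\begin{proof}
Let $D=d^2$, and let $\cN$ be a maximal subset of $\mathcal S$ whose pairwise operator-norm distances exceed $r/\sqrt d$. Maximality gives the covering property. In the space of Hermitian matrices, the operator-norm balls of radius $r/(2\sqrt d)$ centered on $\cN$ are disjoint. By Lemma~\ref{lem:volume}, each has volume at least $(r/(16d))^D$.

Elements of $\mathcal S$ have unit Frobenius norm, so these balls lie in the shell $\{1-\frac r2\le\|H\|_F\le1+\frac r2\}$. The Euclidean unit ball has volume at most $(2\pi e/D)^{D/2}\le(4.2/d)^D$, so the shell has volume at most $Dr(3/2)^{D}(4.2/d)^D$. Using $D\le e^{D/e}$, we get
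\[
|\cN|\le D\,(100.8)^D\,r^{1-D}\le e^{5D}r^{1-D}.\qedhere
\]
\end{proof}

\subsubsection{Upper bound}

Let $r=\sqrt{d^3/T}\le1$, $a=r/\sqrt d$ and $\gamma=\sqrt{dT}/r$. For each $N$ in the set $\cN$ of Lemma~\ref{lem:net}, run the strategy \eqref{eq:local} with the anchor $M=N+aI$, and call $\rho_t^N$ its predictions. The state $N^2$ satisfies $\Tr(M^{-2}N^2)\le d$, so its mixture with a small multiple of $I/d$ is a positive definite element of $\cK_M$. Proposition~\ref{prop:local} therefore applies to each of these strategies. We predict
\[
\rho_t=\frac{\sum_{N\in\cN}w_{t-1}^N\rho_t^N}{\sum_{N\in\cN}w_{t-1}^N},\qquad w_t^N=\prod_{s\le t}\Tr(A_s\rho_s^N).
\]
The product $\prod_t\Tr(A_t\rho_t)$ telescopes to $|\cN|^{-1}\sum_Nw_T^N$. Hence our cumulative loss exceeds that of any local strategy by at most $\log|\cN|$.

Let $\rho\in\cD_d$, and choose $N\in\cN$ with $\|\rho^{1/2}-N\|_{\op}\le a$. For $M=N+aI$,
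\[
\|\rho^{1/2}M^{-1}\|_{\op}\le\|NM^{-1}\|_{\op}+a\|M^{-1}\|_{\op}\le2 .
\]
So $\Tr(M^{-2}\rho)=\|\rho^{1/2}M^{-1}\|_F^2\le4d$, and $\rho\in\cK_M$. Moreover, $\|\rho^{1/2}-M\|_F^2\le d(2a)^2=4r^2$. Proposition~\ref{prop:local} and Lemma~\ref{lem:net} give
\[
\Reg_T(\rho)\le\log|\cN|+4\gamma r^2+\frac{4dT}\gamma=\log|\cN|+8d^2\le\frac{d^2-1}{2}\log\frac T{d^3}+13d^2 .
\]

\subsubsection{Lower bound}

Now let $D=d^2-1$. Draw $\rho$ uniformly from the Hermitian matrices of unit trace with $\|\rho-I/d\|_{\op}\le1/d$, which all belong to $\cD_d$. By Lemma~\ref{lem:volume}, its differential entropy on the affine space of unit-trace Hermitian matrices satisfies $h(\rho)\ge-D\log(8d^{3/2})$.

Given $\rho$, draw $x_1,\dots,x_T$ independently with density $x\mapsto d\,x^*\rho x$ with respect to the uniform law on the unit sphere, and set $A_t=x_tx_t^*$. Call $P_\rho$ their joint law. For any strategy, $\prod_t(d\,x_t^*\rho_tx_t)$ is the density of a probability law $Q$ that does not depend on $\rho$. Hence
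\[
\E\Reg_T(\rho)=\E\,\mathrm{KL}(P_\rho\|Q)\ge\mathsf I(\rho;x_1,\dots,x_T),
\]
where $\mathsf I$ denotes mutual information.

For $x$ uniform on the sphere, $\E[(x^*\rho x)xx^*]=(I+\rho)/(d(d+1))$. Thus $\E[x_tx_t^*\mid\rho]=(I+\rho)/(d+1)$, and $\hat\rho=\frac{d+1}{T}\sum_tx_tx_t^*-I$ is an unbiased estimator of $\rho$ with unit trace. It satisfies
\[
\E\|\hat\rho-\rho\|_F^2\le\frac{(d+1)^2}{T}\le\frac{3D}{T}.
\]
Gaussian laws maximize entropy for a given second moment, so $h(\rho\mid x_1,\dots,x_T)\le h(\rho-\hat\rho)\le\frac D2\log(6\pi e/T)$. We conclude that
\[
R(d,T)\ge h(\rho)-h(\rho\mid x_1,\dots,x_T)\ge\frac D2\log\frac{T}{384\pi e\,d^3}\ge\frac{d^2-1}{2}\log\frac T{d^3}-5d^2 .
\]
This completes the proof of Proposition~\ref{prop:long}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Proposition~\ref{prop:barrier} gives the upper bound in (i), and Proposition~\ref{prop:long} gives the two-sided estimate in (ii). It remains to prove the lower bound in (i) and the bound $R(d,T)\ge cd^2$ in (ii). We abbreviate $U=U(d,T)$.

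\paragraph{An elementary bound.} For $T\le d$, let $A_1,\dots,A_T$ be the projectors on $T$ coordinate vectors drawn uniformly without replacement. Conditionally on the past, $\Tr(A_t\rho_t)$ has mean at most $1/(d-t+1)$. The comparator $\rho=\frac1T\sum_tA_t$ has $\Tr(A_t\rho)=1/T$. Jensen's inequality gives
\begin{equation}\label{eq:elementary}
R(d,T)\ge\sum_{t=1}^T\log\frac{d-t+1}{T}.
\end{equation}

\paragraph{The factor $1-35\varepsilon$.} Let $T\le d^3$. Since $R(d,T)\ge0$, we may assume $\varepsilon\le1/35$. We distinguish three cases.

If $d\le T\le d^3$, let $\eta=(T/d^3)^{1/6}\le\varepsilon$, and note that $d\eta^2\ge d^{1/3}\ge1$. Take $\ell=\lceil1/\eta\rceil\le2/\eta$ and $k=\lceil d\eta^2\rceil\le2d\eta^2$. Then $\theta\le34\eta\le2$, and $(1+\sqrt{T/d})/(2k)\le d\eta^3/k\le\eta$. Proposition~\ref{prop:wishart} gives $R(d,T)\ge(1-35\eta)U$.

If $d^{3/5}\le T<d$, let $\eta=T^{-1/3}\le\varepsilon$ and $k=\ell=\lceil1/\eta\rceil\le2/\eta$. Again $\theta\le34\eta$, and $(1+\sqrt{T/d})/(2k)\le\eta$. The same conclusion follows.

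If $T<d^{3/5}$, let $y=\sqrt{T/d}\le\varepsilon$. We have $U=T\log(d/T)+2T\log(1+y)$ and $U\ge2T\log2\ge T$. By \eqref{eq:elementary},
\[
R(d,T)\ge T\log\frac{d-T}{T}=U-2T\log(1+y)+T\log(1-y^2)\ge U-3Ty\ge(1-3\varepsilon)U .
\]

\paragraph{The constant $c$.} Suppose first that $d\ge70^5$, and let $T_0=\lfloor d^3/70^6\rfloor\ge d$. For $T\le T_0$ we have $\varepsilon\le1/70$, so $R(d,T)\ge U/2$. For $T\ge T_0$, monotonicity and \eqref{eq:Ubounds} give
\[
R(d,T)\ge R(d,T_0)\ge\tfrac12\sqrt{dT_0}\ge cd^2 .
\]
If $d<70^5$, then \eqref{eq:elementary} gives $R(d,T)\ge R(d,1)\ge\log2\ge cd^2$ for all $T$. Since $U\le2d^2$ whenever $T\le d^3$, these bounds prove the remaining claims. \qed

\subsection{Proof of Proposition~\ref{prop:bayes}}\label{app:bayes}

Let $\kappa=T/d$. If $\kappa$ is bounded by an absolute constant, the claim follows from Theorem~\ref{thm:main}(i) and $U(d,T)\ge\sqrt{dT}$. We may thus assume that $\kappa$ exceeds a large absolute constant.

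\paragraph{The outcomes.} Let $q=\lfloor d/2\rfloor\ge d/3$ and $n=\lfloor T/2\rfloor\ge T/3$. Let $\Gamma$ be a $d\times q$ standard complex Gaussian matrix conditioned on the event in (G4), and let $P$ be the projector on the orthogonal complement of its range. Independently, let $x_1,\dots,x_n$ be independent and uniform on the unit sphere. The outcomes are $n$ copies of $P$, then the matrices $d\,x_tx_t^*$, and finally $I$ if $T$ is odd. Thus $\Lambda_T=\Lambda'\Lambda''$, with
\[
\Lambda'(\rho)=\Tr(P\rho)^n,\qquad\Lambda''(\rho)=\prod_{t=1}^n(d\,x_t^*\rho x_t).
\]
The comparator $P/(d-q)$ has $\Lambda'=1$, so (G2) gives
\begin{equation}\label{eq:comparator}
\E\log\max_\rho\Lambda_T(\rho)\ge-\frac{n}{d-q}\ge-\frac Td .
\end{equation}
Proposition~\ref{prop:barrier} with horizon $n$, combined with \eqref{eq:nogain}, shows that $\E\log\max_\rho\Lambda''(\rho)\le2\sqrt{dn}$. We bound $\Lambda''$ by $\sqrt{\Lambda''}\sqrt{\max\Lambda''}$, and use Jensen's inequality and independence:
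\begin{equation}\label{eq:mixture}
\E\log\int\Lambda_T\,d\pi\le\sqrt{dn}+\sup_{\rho\in\cD_d}\log\Big(\E\Lambda'(\rho)\;\E\sqrt{\Lambda''(\rho)}\Big).
\end{equation}

\paragraph{The two penalties.} Fix $\rho$ with eigenvalues $p_1,\dots,p_d$, and let $v=\sum_ip_i^2$. We have $\Lambda'(\rho)\le\exp(-n\Tr((I-P)\rho))$ and $I-P\succcurlyeq\Gamma\Gamma^*/(C_0d)$. Removing the conditioning costs a factor of at most two, so
\begin{equation}\label{eq:penalty1}
\E\Lambda'(\rho)\le2\prod_{i=1}^d\Big(1+\frac{np_i}{C_0d}\Big)^{-q}.
\end{equation}

For the second factor, let $\xi=g^*\rho g$ with $g$ standard complex Gaussian. This is a sum of independent exponential variables with means $p_i$. Hence $\E\xi=1$, $\E(\xi-1)^2=v$ and $\E(\xi-1)^3=2\sum_ip_i^3\le2v$. By the Cauchy--Schwarz inequality and $(\sqrt\xi+1)^2\le2(\xi-1)+4$,
\[
v^2\le\E(\sqrt\xi-1)^2\;\E\big[(\xi-1)^2(\sqrt\xi+1)^2\big]\le8v\,\E(\sqrt\xi-1)^2 .
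\]
Therefore $\E\sqrt\xi=1-\frac12\E(\sqrt\xi-1)^2\le e^{-v/16}$. By (G2), $\xi$ is the product of the independent variables $\|g\|^2/d$ and $d\,x^*\rho x$, where $x=g/\|g\|$. By (G1) and Jensen's inequality, $\E(\|g\|^2/d)^{1/2}\ge e^{-1/(2d)}$. It follows that
\begin{equation}\label{eq:penalty2}
\E\sqrt{\Lambda''(\rho)}\le\exp\Big(\frac n{2d}-\frac{nv}{16}\Big).
\end{equation}

\paragraph{Conclusion.} Since $T\le d^3$, we have $T/d\le\sqrt{dT}$. By \eqref{eq:comparator}--\eqref{eq:penalty2}, the expected regret of the mixture is at least
\[
\inf_{p}\sum_{i=1}^d\varphi(p_i)-3\sqrt{dT},\qquad\text{where}\quad\varphi(s)=q\log\Big(1+\frac{ns}{C_0d}\Big)+\frac{ns^2}{16},
\]
and the infimum is over probability vectors $p$. Let $s_0=\sqrt{(\log\kappa)/\kappa}$. For $s\ge s_0$,
\[
\varphi(s)\ge s\,\frac{ns_0}{16}\ge c\,s\sqrt{dT\log\kappa}.
\]
For $s\le s_0$, concavity of the logarithm and $ns_0/d\ge\frac13\sqrt{\kappa\log\kappa}$ give, for $\kappa$ large enough,
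\[
\varphi(s)\ge s\,\frac q{s_0}\log\Big(1+\frac{ns_0}{C_0d}\Big)\ge c\,s\,\frac{d\log\kappa}{s_0}=c\,s\sqrt{dT\log\kappa}.
\]
Since $\sum_ip_i=1$, the expected regret is at least $c\sqrt{dT\log\kappa}-3\sqrt{dT}$. For $\kappa$ large enough, this is at least $\frac c2\sqrt{dT\log(e\kappa)}$. \qed

\end{document}
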